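# How Much Pile-up Can Be Corrected? Sharp Intensity Thresholds in the Pile-up Model with Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Poisson pile-up model only the smallest of a random number of noisy lifetimes is recorded. We determine how fast the known intensity $\mu$ may grow with the sample size $n$ if a density on $\mathbb R_+$ in a Sobolev ball is to be estimated in $\mathbb L^2([0,1])$. For nonnegative errors whose support contains $0$, the sharp threshold is a constant times $\ln n$. For $\mathcal N(0,\sigma^2)$ errors it is $\ln\mu\sim\frac{\sigma^2}{2}(\ln n/\ln\ln n)^2$, and for superpolynomial intensities below this threshold we obtain the exact asymptotic minimax risk. This risk is smallest when $\ln\mu$ is a quarter of its critical value, and it is then of smaller order than without pile-up. Finally, we construct ordinary smooth errors, taking both signs, for which there is no threshold: the classical deconvolution rate is minimax uniformly over all $\mu\ge0$.

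## 1 Introduction

This paper studies the amount of pile-up that a nonparametric density estimator can tolerate. In time-correlated single-photon counting, a laser pulse produces a Poisson number of photons, with parameter $\mu$, and only the first arrival is recorded. Each arrival time is a lifetime plus a measurement error. As $\mu$ increases, the observations move into the extreme left tail of the distribution of arrival times, and at some point the lifetime density should be lost.

Comte and Rebafka (2010) estimate this density by combining rank-based weights with Fourier deconvolution, and they obtain the usual deconvolution rates for fixed $\mu$. Their risk bounds involve the squared Lipschitz constant of the weights, which is about $e^{4\mu}/\mu^2$. They therefore give no guarantee beyond $\mu\approx\frac14\ln n$. Moreover, they depend on the errors only through the modulus of the characteristic function. We ask how far the range of intensities can be extended by any method. We keep the Sobolev classes of that paper and measure the loss on the interval $[0,1]$.

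The answer depends on the errors in a way that the modulus of the characteristic function does not reveal. For nonnegative errors starting at $0$, only the constant in front of $\ln n$ can be improved. Gaussian errors allow intensities far beyond every power of $n$. For them we find the sharp threshold, the exact minimax constant at superpolynomial intensities below it, and the best intensity. Finally, contaminating Gamma errors of integer shape with an arbitrarily small negative St. Petersburg component removes the threshold altogether. The rate of Comte and Rebafka then holds, and is optimal, with constants free of $\mu$.

Pile-up correction goes back to Coates (1968), and further nonparametric estimators for fixed $\mu$ are given by Comte and Rebafka (2016). The information available at high flux has been studied in parametric or binned models by Rebafka et al. (2011), Gupta et al. (2019) and Jorgensen and Johnson (2026). Without pile-up, the logarithmic rates of Gaussian deconvolution are due to Carroll and Hall (1988) and Fan (1991). Butucea and Tsybakov (2008) obtain exact constants when the bias dominates, as it does here. Meister (2007) uses analytic continuation to deconvolve compactly supported densities, and the scale $\ln n/\ln\ln n$ appears in his work. We know of no earlier determination of the admissible intensities in deconvolution with pile-up.

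Our Gaussian proofs borrow two ideas. Powers of $(s-p)/(s+p)$ are a classical approximation of a delay in control theory (Mäkilä and Partington, 1999). The dual fact is that exponentially weighted polynomials of a given degree live on a bounded interval (Mhaskar and Saff, 1985).

Section 2 presents the model and treats nonnegative errors. Section 3 deals with Gaussian errors, and Section 4 gives the example without threshold. The proofs are collected in Section 5.

## 2 The Pile-up Model with Growing Intensity

### 2.1 The model

Let $(Y_k)$ be i.i.d. with density $f$ on $\mathbb R_+$, and let $(\eta_k)$ be i.i.d. errors with known law. Let $N$ be Poisson with known parameter $\mu$, conditioned to be positive. All these variables are independent. We observe $n$ independent copies $Z_1,\dots,Z_n$ of
$$Z=\min\{Y_1+\eta_1,\dots,Y_N+\eta_N\}.$$
The value $\mu=0$ stands for $N=1$, that is, no pile-up. Put $\bar\mu=\mathbb E N=\mu/(1-e^{-\mu})$, so that $1\vee\mu\le\bar\mu\le1+\mu$.

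Denote by $f_X,F_X$ the density and cdf of $X=Y+\eta$, and by $g,G$ those of $Z$. Then $G=H(F_X)$ with $H(v)=\bar\mu\int_0^ve^{-\mu t}dt$, and
$$g=\bar\mu f_Xe^{-\mu F_X},\qquad G\le\bar\mu F_X,\qquad (1-v)e^{-\mu v}\le1-H(v)\le e^{-\mu v}.\tag{1}$$
The derivative of $W=H^{-1}$ is the weight function of Comte and Rebafka, $w(u)=1/(\bar\mu-\mu u)$. It satisfies
$$w(u)\le\frac1{1-u}\ \text{ on }[0,1),\qquad w\le\frac2{\bar\mu}\ \text{ and }\ 0\le w'\le\frac4{\bar\mu}\ \text{ on }[0,\tfrac12].\tag{2}$$
The empirical cdf of the $Z_i$ is denoted by $\hat G_n$.

Write $f^*(u)=\int e^{-iuy}f(y)dy$ and $\|f\|_{(a)}^2=\int(1+u^2)^a|f^*(u)|^2du$. Fix $a,L>0$, and let $\mathcal F$ be the set of probability densities that vanish on $(-\infty,0)$ and satisfy $\|f\|_{(a)}^2\le L$. No tail condition is imposed. With $A=[0,1]$ and $\|\cdot\|_A$ the norm of $\mathbb L^2(A)$, the minimax risk is
$$R_n(\mu)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_A^2 .$$

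### 2.2 Nonnegative errors

**Theorem 2.1.** *Assume that $\eta\ge0$ and that $0$ belongs to the support of $\eta$. Let $\bar F=\sup_{f\in\mathcal F}F_X(1)\in(0,1]$. Then*
$$R_n(\mu_n)\to0\quad\Longleftrightarrow\quad\limsup_{n}\frac{\mu_n}{\ln n}\le\frac1{\bar F}.$$

The theorem covers exponential, bi-exponential and Gamma errors, as well as $\eta=0$. Above the threshold, for some densities, no observation reaches the end of $A$. Nonnegative errors cannot carry information about that region to earlier times. Errors taking negative values can, and the rest of the paper studies this effect.

## 3 Pile-up Model with Gaussian Errors

In this section $\eta\sim\mathcal N(0,\sigma^2)$, with density $\phi$. For a sequence of intensities $\mu_n$ we set
$$s_n=\frac{\sqrt{2\ln\bar\mu_n}}{\sigma},\qquad b_n=\frac{\ln n}{\ln\ln n},\qquad\rho_n=\min\Big(\frac{\ln\bar\mu_n}{\ln n},\ln n\Big),\qquad k_n=\frac{\ln n}{\ln\rho_n}.$$
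The quantity $k_n$ is used only when $\rho_n\to\infty$.

### 3.1 Estimation procedure and risk bound

For a law $P$ on $\mathbb R_+$ with cdf $F$, define $U_P(p)=\int_0^\infty e^{-py}\phi(y)F(y)dy$. This function is analytic, and $|U_P|\le1/2$ for $\operatorname{Re}p\ge0$. If $Y$ has law $P$, then
$$F_X(-\sigma^2p)=e^{-\sigma^2p^2/2}\,U_P(p),\qquad p\in\mathbb R.\tag{3}$$
Thus the left tail of $X$ gives access to a Laplace transform.

The estimator has three parameters: $s>0$, an integer $K$ and a cut-off $m$. For $j=1,\dots,K$ let
$$p_j=s+j/s,\qquad \hat U_j=e^{\sigma^2p_j^2/2}\,W\big(\hat G_n(-\sigma^2p_j)\wedge\tfrac12\big).$$
Let $\tilde P$ be a law on $\mathbb R_+$ that minimizes $\max_j|U_{\tilde P}(p_j)-\hat U_j|$ up to $1/n$. For measurability, take the first such law in an enumeration of the finitely supported laws with rational atoms and masses. Define
$$\hat f=\kappa_m*\tilde P,\qquad\kappa_m(y)=\frac{\sin(my)}{\pi y}\,e^{-\tau^2y^2/2},\qquad\tau=m^{1/4}.$$

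**Proposition 3.1.** *Let $t\in(0,1]$, and let $s,K,m$ tend to infinity with $n$, with $s\ge s_n$, $K\le s^2$, $K/s=o(s+m)$ and $m=O(\ln n)$. Put $C_\sigma=16e^{1+\sigma^2}$ and assume that, for some $c>0$,*
$$v_n:=\frac{e^{\sigma^2s^2/2}}{n\bar\mu_n}\Big(\frac{C_\sigma s^2}{K}\Big)^{2K}=O(n^{-c})\qquad\text{and}\qquad\liminf_n\frac{2Ks}{s^2+m^2}>t.\tag{4}$$
*Then*
$$\sup_{f\in\mathcal F}\mathbb E\int_0^t(\hat f-f)^2\le(1+o(1))\frac L{2\pi}m^{-2a}.$$

### 3.2 Lower bound

When $\rho_n\to\infty$ and $s=s_n\le b_n$, the first condition in (4) allows $2K$ to come close to $k_n$. The second condition then cannot be relaxed, whatever the estimator.

**Proposition 3.2.** *Assume that $\rho_n\to\infty$, and let $m_n\to\infty$ satisfy*
$$\limsup_n\frac{k_ns_n}{s_n^2+m_n^2}<1 .$$
*Then $\liminf_n m_n^{2a}R_n(\mu_n)\ge L/(2\pi)$.*

**Remark 3.1.** The two propositions have a common interpretation. The sample determines about $k_n/2$ derivatives of $U_P$ at $s_n$. A perturbation hides from $K$ derivatives if its Laplace transform contains the factor $((s-p)/(s+p))^K$. This factor has modulus one on the imaginary axis, and it delays the frequency $u$ by $2Ks/(s^2+u^2)$. The frequency is therefore recoverable on $A$ when the delay pushes it out of $A$.

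### 3.3 Rates of convergence on Sobolev spaces

The following theorem is our main result.

**Theorem 3.1.** *Let $\eta\sim\mathcal N(0,\sigma^2)$.*

*(i) $R_n(\mu_n)\to0$ if and only if $\limsup_n s_n/b_n\le1$, that is,*
$$\limsup_n\ \Big(\frac{\ln\ln n}{\ln n}\Big)^2\ln\bar\mu_n\le\frac{\sigma^2}2 .$$

*(ii) If $\ln\bar\mu_n/\ln n\to\infty$ and $\limsup_n s_n/b_n<1$, then*
$$R_n(\mu_n)\sim\frac L{2\pi}\,\big[s_n(k_n-s_n)\big]^{-a}.$$

*(iii) If $\ln\bar\mu_n=O(\ln n)$, then $R_n(\mu_n)\asymp(\ln n)^{-3a/2}$.*

In (ii), the constant is approached arbitrarily closely by estimators that use neither $a$ nor $L$. Part (iii) includes $\mu=0$ and serves as a benchmark. There we determine only the order of the risk. It is smaller than the classical order $(\ln n)^{-a}$ because the lifetimes are nonnegative and the loss is local.

### 3.4 Choice of the intensity

**Corollary 3.1.** *Let $\eta\sim\mathcal N(0,\sigma^2)$. If $s_n/b_n\to\theta\in[0,\infty]$, then*
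$$b_n^{2a}R_n(\mu_n)\to\begin{cases}\dfrac L{2\pi}[\theta(1-\theta)]^{-a}&\text{if }0<\theta<1,\\[4pt]+\infty&\text{otherwise.}\end{cases}$$
*Consequently*
$$\inf_{\mu\ge0}R_n(\mu)\sim\frac L{2\pi}\Big(\frac{2\ln\ln n}{\ln n}\Big)^{2a},$$
*and a sequence $\mu_n$ attains this equivalent if and only if $\ln\bar\mu_n\sim\sigma^2b_n^2/8$.*

Extreme pile-up thus improves the rate of convergence. The optimal risk does not depend on $\sigma$ to first order, yet multiplying the optimal $\ln\mu$ by any factor larger than four makes consistent estimation impossible. These intensities are enormous and the results use the exact Gaussian tail. They describe the limits of the model and are not settings for an instrument.

## 4 An Error Distribution without Threshold

Fix an integer $\gamma\ge1$ and $q\in(0,1/2)$. Let $\xi$ be Gamma with shape $\gamma$ and scale one, and let $S$ be independent of $\xi$ with
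$$\mathbb P(S=0)=1-q,\qquad\mathbb P(S=2^j)=q2^{-j},\quad j\ge1.$$
Given $S>0$, this is the St. Petersburg distribution. We take $\eta=\xi-S$. Its density satisfies
$$(1-2q)^2(1+u^2)^{-\gamma}\le|f_\eta^*(u)|^2\le(1+u^2)^{-\gamma},$$
so $\eta$ is ordinary smooth of order $\gamma$.

**Theorem 4.1.** *For these errors there are constants $0<c<C$, depending only on $(a,L,\gamma,q)$, such that for all $n\ge1$ and all $\mu\ge0$,*
$$c\,n^{-2a/(2a+2\gamma+1)}\le R_n(\mu)\le C\,n^{-2a/(2a+2\gamma+1)}.$$

**Remark 4.1.** The laws of $\xi$ and $\eta$ are within $q$ in total variation, and their Fourier moduli are within a factor $1-2q$. By Theorem 2.1, the errors $\xi$ tolerate only intensities of order $\ln n$. The errors $\eta$ tolerate every intensity at no cost in the rate. Hence there is no limit on the intensity that is valid for all ordinary smooth errors.

The estimator rests on the following identity, which undoes the shift $S$ using only arbitrarily early arrivals.

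**Lemma 4.1.** *For each $J\ge1$ there is a function $e_J:\mathbb Z\to\{-1,0,1\}$, vanishing at all $x\le2^{J-1}$, such that*
$$\sum_{j\ge1}2^{-j}e_J(2^j-k)=2^{1-J}\mathbf 1_{\{k=0\}}\qquad\text{for all integers }k\ge0.$$

## 5 Proofs

We write $\ell=\ln n$ and often drop the index $n$. The letters $c,C$ denote positive constants that may change from line to line, and $\|\cdot\|$ is the norm of $\mathbb L^2(\mathbb R)$.

Fix an integer $r>a$. The lower bounds use the density
$$f_0(y)=\frac{r+1}{\lambda}\,\frac{(y/\lambda)^r}{(1+y/\lambda)^{r+2}}\,\mathbf 1_{\{y>0\}}.$$
Its norm $\|f_0\|_{(a)}$ is finite and tends to $0$ as $\lambda\to\infty$. We always fix $\lambda$ so large that $\|f_0\|_{(a)}\le\sqrt L/2$.

For $f_\pm\in\mathcal F$ with sample laws $\mathbb P_\pm$, integrating the inequality $\|\hat f-f_+\|_A^2+\|\hat f-f_-\|_A^2\ge\frac12\|f_+-f_-\|_A^2$ against $\mathbb P_+\wedge\mathbb P_-$ gives the usual two-point bound
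$$R_n(\mu)\ge\tfrac14\|f_+-f_-\|_A^2\,\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big).\tag{5}$$
By Rellich's theorem, the restrictions to $A$ of the elements of $\mathcal F$ have a compact closure $\mathcal K$ in $\mathbb L^2(A)$.

### 5.1 Proof of Theorem 2.1

*Necessity.* Suppose that $\mu_n\ge c_1\ell$ along a subsequence, with $c_1\bar F>1$. Choose $f\in\mathcal F$ with $c_1F_X(1)>1$. After mixing $f$ with a small amount of $f_0$, we may also assume that $\|f\|_{(a)}^2<L$ and that $f$ is bounded below on compact subsets of $(0,\infty)$. By continuity, $c_1F_X(x_0)>1$ for some $x_0\in(0,1)$.

Let $f_\pm=f\pm\beta$, where $\beta\in C_c^\infty((x_0,1))$ is nonzero, has integral zero, and is small enough that $f_\pm\in\mathcal F$. Since $\eta\ge0$, the two laws of $Z$ agree on $(-\infty,x_0]$. By (1), $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le ne^{-\mu_nF_X(x_0)}\to0$. By (5), the risk stays bounded away from zero along the subsequence.

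*Sufficiency.* The variables $F_X(Z_i)$ have cdf $H$, whatever $f$ is. Let $\hat H_n$ be their empirical cdf, so that $\hat G_n(x)=\hat H_n(F_X(x))$ almost surely. For fixed $v<\bar F$, (1) gives $n(1-H(v))\to\infty$. Hence $(1-\hat H_n(v))/(1-H(v))\to1$ in probability, and by (2),
$$|W(\hat H_n(v))-v|\le\Big|\ln\frac{1-\hat H_n(v)}{1-H(v)}\Big|\to0 .$$
By monotonicity, $(W\circ\hat H_n)\wedge\bar F$ converges to the identity uniformly on $[0,\bar F]$, in probability. So $\hat F=(W\circ\hat G_n)\wedge\bar F$ satisfies $\sup_{\mathcal F}\mathbb E\|\hat F-F_X\|_A\to0$.

On $A$ we have $F_X=\mathcal Tf$, where $\mathcal Tf(x)=\int_0^xf(y)F_\eta(x-y)dy$. The theorem of Titchmarsh (1926) states that if the convolution of two functions of $\mathbb L^1([0,1])$ vanishes on $[0,1]$, then they vanish almost everywhere on initial intervals of total length at least one. Since $F_\eta>0$ on $(0,\infty)$, the bounded operator $\mathcal T$ is injective on $\mathbb L^2(A)$. Its inverse is therefore uniformly continuous on the compact set $\mathcal T\mathcal K$.

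Let $\hat f$ minimize $\|\mathcal T\hat f-\hat F\|_A$ up to $1/n$ over a countable dense subset of $\mathcal K$. Then $\|\hat f-f\|_A\to0$ in probability, uniformly over $\mathcal F$. The loss is bounded, so the risk tends to zero. $\square$

### 5.2 Proof of Proposition 3.1

Let $P$ be the law of $Y$ and put $U=U_{\tilde P}-U_P$. Then $|U|\le1/2$ on the right half-plane.

*Step 1: the nodes.* By (1), (3) and $s\ge s_n$, we have $G(-\sigma^2p_j)\le\frac12\bar\mu e^{-\sigma^2p_j^2/2}\le\frac12$. Using (2) and $p_j^2\le s^2+3K$,
$$\mathbb E(\hat U_j-U_P(p_j))^2\le e^{\sigma^2p_j^2}\,\frac4{\bar\mu^2}\,\frac{G(-\sigma^2p_j)}n\le2e^{3\sigma^2K/2}\,\frac{e^{\sigma^2s^2/2}}{n\bar\mu}.$$
The definition of $\tilde P$ shows that $D=\max_j|U(p_j)|$ is at most $2\max_j|\hat U_j-U_P(p_j)|+1/n$. Thus
$$\mathbb ED^2\le18Ke^{3\sigma^2K/2}\,\frac{e^{\sigma^2s^2/2}}{n\bar\mu}.$$

*Step 2: interpolation.* Let $B(p)=\prod_{j=1}^K(p-p_j)/(p+p_j)$, and let $B_j$ be the same product without its $j$-th factor. Since $p_i+p_j\le4s$ and $|p_i-p_j|=|i-j|/s$,
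$$\sum_{j=1}^K\frac1{|B_j(p_j)|}\le\sum_{j=1}^K\frac{(4s^2)^{K-1}}{(j-1)!\,(K-j)!}=\frac{(8s^2)^{K-1}}{(K-1)!}\le\frac18\Big(\frac{8es^2}K\Big)^K .$$
Hence $\delta=D\sum_j|B_j(p_j)|^{-1}$ satisfies $\mathbb E\delta^2\le v_n$.

The function $\Pi=\sum_jU(p_j)B_j/B_j(p_j)$ agrees with $U$ at the nodes, and $|\Pi|\le\delta$ on the right half-plane. So $(U-\Pi)/B$ is bounded and analytic there. As $|B|=1$ on the imaginary axis, the maximum principle bounds this quotient by $\frac12+\delta$. Therefore
$$|U(p)|\le2\delta+|B(p)|,\qquad\operatorname{Re}p\ge0.\tag{6}$$

Put $m'=m+m^{3/4}$. For $|u|\le m'$,
$$|B(\tau+iu)|^2=\prod_j\Big(1-\frac{4\tau p_j}{(p_j+\tau)^2+u^2}\Big)\le\exp\Big(-\frac{4\tau Ks}{(s+K/s+\tau)^2+m'^2}\Big).$$
The last denominator is equivalent to $s^2+m^2$. By (4), there is $\epsilon>0$ such that, for large $n$,
$$|B(\tau+iu)|\le e^{-(t+\epsilon)\tau},\qquad|u|\le m'.\tag{7}$$

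*Step 3: smoothing.* Let $x\in[0,t]$, and let $\tilde F$ and $F$ be the cdfs of $\tilde P$ and $P$. Integration by parts and Parseval's formula give
$$\hat f(x)-\kappa_m*f(x)=\int\kappa_m'(x-y)(\tilde F-F)(y)\,dy=\frac1{2\pi}\int U(\tau+iu)\,\Gamma_x(\tau+iu)\,du,$$
where $\Gamma_x(p)=\int e^{py}\kappa_m'(x-y)\phi(y)^{-1}dy$.

The function $\kappa_m$ is entire, and for $|\operatorname{Im}z|\le1/\tau$,
$$|\kappa_m'(z)|\le Cm^2\exp\big(m|\operatorname{Im}z|-\tau^2(\operatorname{Re}z)^2/3\big).$$
For large $n$, this Gaussian decay absorbs the growth of $1/\phi$. Integrate along the real line if $|u|\le m$, and along $\operatorname{Im}y=\operatorname{sign}(u)/\tau$ otherwise. This gives
$$|\Gamma_x(\tau+iu)|\le Cm^2\exp\big(\tau x-(|u|-m)_+/\tau\big).$$
We use (6) and (7) for $|u|\le m'$, and $|U|\le1/2$ for $|u|>m'$, to obtain
$$|\hat f(x)-\kappa_m*f(x)|\le Cm^3\big(\delta e^\tau+e^{-\epsilon\tau}+e^{\tau-\sqrt m}\big).$$
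Since $\mathbb E\delta^2=O(n^{-c})$ and $m=O(\ell)$, the second moment of the right-hand side is $o(m^{-2a})$, uniformly over $\mathcal F$.

*Step 4: bias.* With $\zeta$ standard normal, $\kappa_m^*(u)=\mathbb P(|u+\tau\zeta|\le m)$. This lies in $[0,1]$, and it is at least $1-2e^{-m/2}$ for $|u|\le m-m^{3/4}$. Hence
$$\|\kappa_m*f-f\|^2\le\frac L{2\pi}\sup_u\frac{(1-\kappa_m^*(u))^2}{(1+u^2)^a}\le(1+o(1))\frac L{2\pi}m^{-2a}.$$
The triangle inequality completes the proof. $\square$

### 5.3 Proof of Proposition 3.2

Here $s=s_n$ and $k=k_n$. Note that $s^2\ge c\rho\ell$ and $k\to\infty$. Fix $\epsilon\in(0,1/4)$ so small that $K=\lceil(1+\epsilon)k/2\rceil$ satisfies
$$\frac{2Ks}{s^2+m^2}\le1-2\epsilon$$
for large $n$. Choose $\lambda$ so that $\|f_0\|_{(a)}\le\epsilon\sqrt L/4$. Constants may depend on $\epsilon$.

*Step 1: a delayed wave packet.* Let $\beta\in C_c^\infty((\epsilon,2\epsilon))$ with $\|\beta\|=1$. The signed measure $\nu(dy)=-\delta_0(dy)+2se^{-sy}\mathbf 1_{\{y>0\}}dy$ has Laplace transform $(s-p)/(s+p)$. Define $\psi_0$ and $\beta_n$ by
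$$\psi_0=\nu^{*K}*(\beta e^{im\cdot}),\qquad\psi_0(y)=e^{imy}\beta_n(y).$$
Both are supported in $[\epsilon,\infty)$. The Laplace transform of $\psi_0$ has a zero of order at least $K$ at $s$, so
$$\int y^je^{-sy}\operatorname{Re}\psi_0(y)\,dy=0,\qquad0\le j<K.\tag{8}$$

Moreover $\beta_n^*(v)=e^{-i\vartheta(m+v)}\beta^*(v)$, where $\vartheta(u)=2K\arctan(u/s)$. We have $\vartheta'(u)=2Ks/(s^2+u^2)$, and therefore
$$0<\vartheta'(m)\le1-2\epsilon,\qquad\vartheta'(m+v)\le2(1+v^2),\qquad|\vartheta''|\le\vartheta'/s.$$
Since $\beta^*$ is a Schwartz function, three facts follow.

- We have $\|\beta_n\|_{(r)}=\|\beta\|_{(r)}$ and $\|\beta_n\|=1$.
- The function $\beta_n^*$ and its second derivative are bounded in $\mathbb L^1$, so $|\beta_n(y)|\le C/(1+y^2)$.
- Taylor's formula gives $\|\beta_n-e^{-i\vartheta(m)}\beta(\cdot-\vartheta'(m))\|\le C/s\to0$. The translated function is supported in $A$, so $\|\beta_n\|_A\to1$.

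*Step 2: compensating the Gaussian factor.* Let $d=\lceil\ell/\sqrt\rho\rceil$ and $T=\sigma\sqrt{2d}$. Then
$$d\to\infty,\qquad d=o(K),\qquad T=o(s),\qquad sT\ge c\,\ell\rho^{1/4}.\tag{9}$$
Put $Q(y)=(1-y^2/T^2)^d$ and $\chi(y)=e^{y^2/(2\sigma^2)}Q(y)\mathbf 1_{\{|y|\le T\}}$. On $[-T,T]$ we have $\chi(y)=\Theta(y/T)^d$, with $\Theta(x)=(1-x^2)e^{x^2}$.

As $\Theta'(x)=-2x^3e^{x^2}$, we have $0\le\Theta(x)\le1-x^4/2$ on $[-1,1]$. For such $x$, and complex $z$ with $|z-x|\le1/T$,
$$|\Theta(z)|\le1-x^4/2+C(|x|^3+T^{-3})/T\le1+C'T^{-4}.$$
So $\Theta(z/T)^d$ is bounded, uniformly in $n$, within distance one of $[-T,T]$. By Cauchy's estimates, and because $\chi\in C^{d-1}(\mathbb R)$, the derivatives of $\chi$ up to order $r$ are uniformly bounded. Also $0\le\chi\le1$, and $\chi\to1$ uniformly on $A$.

It follows that $\alpha=\chi\beta_n$ has bounded norm $\|\alpha\|_{(r)}$, and that $\|\alpha\|$ and $\|\alpha\|_A$ both tend to $1$. Define
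$$\psi=\sqrt2\,\chi\operatorname{Re}\psi_0,\qquad\text{so that}\qquad\psi^*(u)=\frac{\alpha^*(u-m)+\overline{\alpha^*(-u-m)}}{\sqrt2}.$$
Since $r>a$, we have $\int_{|v|>\sqrt m}(1+v^2)^a|\alpha^*(v)|^2dv\to0$. Hence $\|\psi\|\to1$ and $m^{-2a}\|\psi\|_{(a)}^2\to2\pi$. As $|\psi|\le\sqrt2|\alpha|$, we also have $\|\psi\|_A\to1$ and $|\psi|\le Cf_0$.

*Step 3: the two densities.* With $\delta=(1-\epsilon)(L/2\pi)^{1/2}m^{-a}$, set
$$f_\pm=\tfrac12f_0\pm\delta\psi+\Big(\tfrac12\mp\delta\!\int\!\psi\Big)f_0(\cdot-T).$$
For large $n$ these functions integrate to one, are at least $f_0/4$, and belong to $\mathcal F$. Moreover $\frac14\|f_+-f_-\|_A^2\sim\delta^2$. By (5), it remains to show that $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\to0$, and then to let $\epsilon\to0$.

*Step 4: comparison on a window.* Let $I_\pm(p)=\int e^{-py-y^2/(2\sigma^2)}f_\pm(y)dy$, so that $f_{X,\pm}(-\sigma^2p)=\phi(\sigma^2p)I_\pm(p)$. Since $f_\pm(y)\ge cy^r$ on $A$, we have $I_\pm(p)\ge cp^{-r-1}$ for $p\ge1$. Consider
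$$\Psi(p)=\sqrt2\int_0^\infty e^{-py}Q(y)\operatorname{Re}\psi_0(y)\,dy .$$
By (8), $\Psi$ vanishes to order at least $K-2d$ at $s$. On $[0,T]$ we have $|Q|\le1$. For $y\ge T$, (9) gives
$$|Q(y)|\le(y/T)^{2d}\le e^{2d(y-T)/T}\le e^{s(y-T)/2}.$$
As $\psi_0$ is bounded in $\mathbb L^1$ and supported in $[\epsilon,\infty)$, we get $|\Psi|\le Ce^{-\epsilon s/4}$ on the disc $|p-s|\le s/4$. By the Schwarz lemma, on this disc,
$$|\Psi(p)|\le Ce^{-\epsilon s/4}\big(4|p-s|/s\big)^{K-2d}.$$
For real $p$ in the disc, $I_+(p)-I_-(p)$ differs from $2\delta\Psi(p)$ only by integrals over $[T,\infty)$. These are at most $Ce^{-sT/2}$.

Let $h=C_1(\ell+\ln s)/s$, with a large constant $C_1$. Then $h/s\le C/\rho$. Indeed, $\ln s\le\ell$ if $s\le\ell$, and $s^{-2}\ln s\le1/\ell\le1/\rho$ otherwise. By (9) and the choice of $K$, for large $n$,
$$\Delta:=\sup_{|p-s|\le h}\Big|\frac{I_+(p)}{I_-(p)}-1\Big|\le Cs^{r+1}\big[e^{-\epsilon s/4}(C/\rho)^{K-2d}+e^{-sT/2}\big]\le n^{-1/2-\epsilon/4}.\tag{10}$$

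*Step 5: the window carries the sample.* Put $x_1=-\sigma^2(s+h)$ and $x_2=-\sigma^2(s-h)$. Under both densities, $cp^{-r-2}\le U_P(p)\le1/2$ for $p\ge1$. Since $\bar\mu=e^{\sigma^2s^2/2}\le2\mu$, (3) gives, for $C_1$ large enough,
$$\bar\mu F_{X,\pm}(x_1)\le e^{-\sigma^2sh}\le n^{-2},\qquad\mu F_{X,\pm}(x_2)\ge cs^{-r-2}e^{\sigma^2sh/2}\ge2\ell.$$
Choose $x_3\in(x_1,x_2]$ with $\mu F_{X,-}(x_3)=2\ell$. On $[x_1,x_3]$, (10) yields $\mu|F_{X,+}-F_{X,-}|\le n^{-2}+2\ell\Delta$. By (1), it follows that $|\ln(g_+/g_-)|\le C(\ell\Delta+n^{-2})$ on this interval, and that both laws of $Z$ give mass $O(n^{-2})$ to its complement. Thus
$$\int(\sqrt{g_+}-\sqrt{g_-})^2\le C(\ell^2\Delta^2+n^{-2})=o(1/n),$$
which implies $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\to0$. $\square$

### 5.4 Proof of Theorem 3.1

*Part (ii).* For large $n$ we have $\rho=\sigma^2s_n^2/(2\ell)$ and $k\ge b_n$, so $\limsup s_n/k<1$. For small $\epsilon>0$, apply Proposition 3.1 with
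$$t=1,\qquad s=s_n,\qquad K=\lfloor(1-\epsilon)k/2\rfloor,\qquad m^2=(1-2\epsilon)ks-s^2.$$
We have $K=o(s^2)$ and $m=O(\ell)$. Also $s^2/K\le C\rho\ln\rho$, so $v_n\le n^{-\epsilon+o(1)}$. Finally $2Ks/(s^2+m^2)\to(1-\epsilon)/(1-2\epsilon)>1$. This gives the upper bound.

Proposition 3.2 applies with $m^2=(1+\epsilon)ks-s^2$. Both values of $m^2$ equal $(1+O(\epsilon))s(k-s)$, and we let $\epsilon\to0$.

*Part (iii), upper bound.* Define $s$ by $e^{\sigma^2s^2/2}=\bar\mu\sqrt n$, so that $s^2\asymp\ell$. Take $K=\lfloor c_1\ell\rfloor$, with $c_1$ so small that $K\le s^2$ and $(C_\sigma s^2/K)^{2K}\le n^{1/4}$. Then $v_n\le n^{-1/4}$, and Proposition 3.1 applies with $t=1$ and $m=\sqrt{Ks}\asymp\ell^{3/4}$.

*Part (iii), lower bound.* Let $\bar\mu\le n^{C_0}$ and $m=C_1\ell^{3/4}$. In the spirit of Stieltjes' example for the moment problem, put
$$\psi(y)=y^{r+1/2}e^{-y^2}\cos(m\sqrt y)\,\mathbf 1_{\{y>0\}}.$$
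Then $|\psi|\le Cf_0$, and $\|\psi\|_A\ge c$ for large $m$. Differentiation gives $\|\psi\|_{(r)}\le Cm^r$, and Hölder's inequality then gives $\|\psi\|_{(a)}\le Cm^a$. Substituting $y=v^2$,
$$\psi*\phi(x)=\int_{\mathbb R}v^{2r+2}e^{-v^4+imv}\phi(x-v^2)\,dv.$$
Move the contour to $\operatorname{Im}v=v_0\ge1$ and integrate over $x$. This gives
$$\int|\psi*\phi|\le e^{-mv_0}\int_{\mathbb R}(v^2+v_0^2)^{r+1}e^{-v^4+(6+2/\sigma^2)v^2v_0^2}dv\le Ce^{-mv_0+Cv_0^4}.$$
Taking $v_0=cm^{1/3}$ with $c$ small, and then $C_1$ large, makes this at most $n^{-C_0-2}$. The same bound then holds for $|\int\psi|$.

For small $c_0$ and large $n$, the functions $f_\pm=f_0\pm c_0m^{-a}\big(\psi-f_0\int\psi\big)$ belong to $\mathcal F$. Coupling the individual arrival times gives
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le n\bar\mu\int|f_{X,+}-f_{X,-}|\to0.$$
By (5), $R_n\ge cm^{-2a}$, as required.

*Part (i).* Passing to subsequences, we may assume that $s_n/b_n\to\theta\in[0,\infty]$, and that $\ln\bar\mu/\ell$ is bounded or tends to infinity. Whenever $\theta>0$, we have $\ln\rho\sim\ln\ell$ and so $k\sim b_n$.

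If $\theta<1$, the risk tends to zero by (ii) or (iii).

If $\theta=1$, fix $t<1$ and $0<\epsilon<1-t$. Proposition 3.1 applies with $s=s_n$, $K=\lfloor(1-\epsilon)k/2\rfloor$ and $m=\sqrt s$. Setting the estimator to zero on $(t,1]$ gives $\limsup R_n\le\sup_{\mathcal F}\int_t^1f^2$. This tends to zero as $t\to1$, by compactness of $\mathcal K$.

If $\theta>1$, then $\limsup k/s_n<1$. So Proposition 3.2 applies to every sequence $m_n\to\infty$, however slow. This is incompatible with $R_n\to0$. $\square$

### 5.5 Proof of Corollary 3.1

For $0<\theta<1$, use Theorem 3.1(ii) and $k\sim b_n$. For $\theta\ge1$, Proposition 3.2 applies with $m=\epsilon b_n$ for every $\epsilon>0$, so the limit is infinite.

For $\theta=0$, we may assume along subsequences that (ii) or (iii) of Theorem 3.1 applies. Case (iii) is immediate. In case (ii) it is enough to check that $s_nk=o(b_n^2)$. If $s_n\le\ell^{3/4}$, then $s_nk\le\ell^{7/4}$. Otherwise $\rho\ge c\sqrt\ell$, so that $k=O(b_n)$, while $s_n=o(b_n)$.

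The last assertions follow by extracting subsequences, because $\theta(1-\theta)$ has its unique maximum at $\theta=1/2$. $\square$

### 5.6 Proof of Lemma 4.1

For $k\ge1$, let $i$ satisfy $2^{i-1}\le k<2^i$ and put $k'=2^i-k$. Then $1\le k'\le2^{i-1}\le k$.

Set $e_J(x)=0$ for $x\le2^{J-1}$. Every integer $x>2^{J-1}$ can be written uniquely as $x=2^j-k$ with $j\ge J$ and $0\le k<2^{j-1}$. Put $e_J(x)=1$ if $k=0$, and $e_J(x)=-e_J(k')$ if $k\ge1$. This recursion is well defined because $k'\le k<x$.

For $k=0$, the sum in the lemma is $\sum_{j\ge J}2^{-j}=2^{1-J}$. Let $k\ge1$. The terms with $j<i$ vanish, and the term $j=i$ equals $2^{-i}e_J(k')$. For $j>i$ we have $e_J(2^j-k)=-e_J(k')$: this is the definition if $j\ge J$, and both sides are zero if $j<J$. The sum is thus $e_J(k')\big(2^{-i}-\sum_{j>i}2^{-j}\big)=0$. $\square$

### 5.7 Proof of Theorem 4.1

Let $V=Y+\xi$, so that $X=V-S$. Take $m=16\lceil n^{1/(2a+2\gamma+1)}\rceil$. All constants in this proof are independent of $\mu$.

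*Upper bound.* Choose $\varphi\in C_c^\infty((0,1))$ with integral one and vanishing moments of orders $1,\dots,r$. Put $\varphi_m=m\varphi(m\cdot)$ and $D_m=(1+d/dy)^\gamma\varphi_m$. Since $f_\xi^*(u)=(1+iu)^{-\gamma}$,
$$\mathbb ED_m(y-V)=\varphi_m*f(y),\qquad\|D_m\|^2\le Cm^{2\gamma+1},\qquad\|\varphi_m*f-f\|^2\le Cm^{-2a}.$$
Let $J\ge1$ satisfy $\bar\mu\le2^{J-1}<2\bar\mu$. For $y\in A$ define
$$h_y(x)=\frac{2^{J-1}}q\,e_J(-\lfloor x\rfloor)\,D_m(y-x+\lfloor x\rfloor),\qquad\hat f(y)=\frac1n\sum_{i=1}^nh_y(Z_i)\,w\big(\hat G_n(Z_i)\wedge\tfrac12\big).$$

The variables $X$ and $V$ have the same fractional part, and $-\lfloor X\rfloor=S-\lfloor V\rfloor$. The value $S=0$ contributes nothing, because $e_J$ vanishes on the nonpositive integers. Lemma 4.1 therefore gives
$$\mathbb E[h_y(X)\mid V]=\mathbf 1_{\{V<1\}}D_m(y-V)=D_m(y-V).$$
The last equality holds because $y\le1$ and $D_m$ is supported in $(0,\infty)$.

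If $h_y(x)\ne0$, then $x<-2^{J-1}$, and so $G(x)\le\bar\mu\,\mathbb P(S\ge2^J)\le q<1/2$. Since $f_X=w(G)g$, we obtain
$$\mathbb E\big[h_y(Z)\,w(G(Z)\wedge\tfrac12)\big]=\mathbb Eh_y(X)=\varphi_m*f(y).$$

As in Comte and Rebafka (2010), we split $\hat f-\varphi_m*f$ into a centered empirical mean and the remainder caused by replacing $G$ with $\hat G_n$. The inequality $\mathbb P(\|\hat G_n-G\|_\infty>x)\le2e^{-2nx^2}$ of Massart (1990) gives $\mathbb E\|\hat G_n-G\|_\infty^2\le1/n$. With (2) and the Cauchy–Schwarz inequality,
$$\mathbb E\|\hat f-\varphi_m*f\|_A^2\le\frac{2(4+16)}{n\bar\mu^2}\,\sup_x\int_Ah_y(x)^2dy\le\frac{160}{q^2}\,\frac{\|D_m\|^2}n .$$
The factors $\bar\mu$ have cancelled. The risk is therefore at most $C(m^{-2a}+m^{2\gamma+1}/n)$, which has the stated order.

*Lower bound.* Let $\beta\in C_c^\infty((0,1))$ be nonzero with integral zero, and put $\beta_j=\beta(m\cdot-j)$ for $m/2\le j<m$. For $\omega\in\{0,1\}^{m/2}$ define
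$$f_\omega=f_0+c_0m^{-a-\gamma}\sum_j\omega_j(1+d/dy)^\gamma\beta_j .$$
The perturbation is supported in $[1/2,1]$ and has integral zero. Its supremum is at most $Cc_0m^{-a}$, and its norm $\|\cdot\|_{(r)}$ is at most $Cc_0m^{r-a}$. By Hölder's inequality its norm $\|\cdot\|_{(a)}$ is at most $Cc_0$. So $f_\omega\in\mathcal F$ for small $c_0$.

The Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) provides $\omega=0$ and at least $2^{m/16}$ other vectors, with pairwise Hamming distances at least $m/16$. The corresponding densities are at squared $\mathbb L^2(A)$ distance at least $cc_0^2m^{-2a}$ from one another.

The density of $V$ under $f_\omega$ differs from that under $f_0$ by $c_0m^{-a-\gamma}\sum_j\omega_j\beta_j$. The density under $f_0$ is bounded below on $[1/2,1]$. Their ratio is thus within $\Delta=Cc_0m^{-a-\gamma}\le1/4$ of one. Averaging over $S$ and integrating, the same is true of $f_{X,\omega}/f_{X,0}$ and $F_{X,\omega}/F_{X,0}$. By (1),
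$$|\ln(g_\omega/g_0)|\le\Delta(2+\mu F_{X,0}).$$
Again by (1), under $g_0$ the variable $\mu F_{X,0}(Z)$ is stochastically smaller than a standard exponential variable. Hence
$$\chi^2(g_\omega,g_0)\le\int_0^\infty\big(e^{\Delta(2+x)}-1\big)^2e^{-x}dx\le C\Delta^2 .$$
The Kullback divergences of the sample laws from the law under $f_0$ are therefore at most $Cn\Delta^2\le Cc_0^2m$. For small $c_0$, this is less than a tenth of the logarithm of the number of alternatives. Theorem 2.5 of Tsybakov (2009) then bounds the risk below by a constant times the squared separation. This gives $R_n(\mu)\ge cm^{-2a}$. $\square$
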